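\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage[round]{natbib}

\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tPi}{\tilde{\Pi}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{Minimax contraction of the multivariate spike-and-slab LASSO\\ with more signals than observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multivariate spike-and-slab LASSO (mSSL) regresses $q$ responses on $p$ covariates while learning a sparse residual precision matrix.
With $s^B$ non-zero coefficients and $s^\Omega$ edges, Shen and Deshpande showed that its posterior contracts at the squared rate $\max\{q,s^\Omega,s^B\}\log(\max\{p,q\})/n$, provided that this quantity vanishes.
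For the same prior we obtain $(q+s^\Omega\log q+s^B\log(pq))/n$, and we allow each of $q$, $s^B$ and $s^\Omega$ to exceed $n$.
This rate is minimax when $\log q\lesssim\log p$, and a different tuning removes that proviso.
It follows from an oracle inequality for the untempered posterior, which also covers non-sparse parameters, hierarchical mixing weights and much wider spikes.
We further determine the role of the eigenvalue floor that the earlier analysis imposes on the prior.
The floor can be dropped while the total sparsity, up to a logarithmic factor, is $O(n)$.
Beyond that threshold it is necessary: without it, the precision matrix can absorb the regression signal, and the posterior can miss most of the true coefficients even when they are of constant size and the design is orthogonal.
\end{abstract}

\section{Introduction}

In multi-outcome regression, each of $n$ units supplies covariates $x_i\in\R^p$ and responses $y_i\in\R^q$. A standard working model is
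\begin{equation}\label{eq:model}
y_i\mid x_i,B,\Omega\sim\mathcal N(B^\top x_i,\Omega^{-1}),\qquad i=1,\dots,n,\quad\text{independently}.
\end{equation}
The support of the $p\times q$ matrix $B$ records which covariates affect which responses, and the support of $\Omega$ is the conditional dependence graph of the residuals.
The multivariate spike-and-slab LASSO (mSSL) of \citet{DRG} learns both supports at once, by giving the entries of both matrices the Laplace mixture priors of \citet{RG}.

The asymptotic theory of the mSSL is due to \citet{SD}.
If the true $B_0$ has $s^B$ non-zero entries and the true $\Omega_0$ has $s^\Omega$ edges, their Theorems 1 and 2 give contraction in log-affinity, prediction loss and Frobenius norm at the rate $\epsilon_n$, where
\begin{equation}\label{eq:oldrate}
n\epsilon_n^2=\max\{q,s^\Omega,s^B\}\log(\max\{p,q\}),\qquad\text{assuming }\epsilon_n\to0 .
\end{equation}
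The assumption is restrictive, since the data consist of $nq$ numbers while the number of signals, summed over all responses, must be far below $n$.
For instance, $s^B>n$ in two of the three problem sizes that they simulate.
Their analysis also changes the prior. The eigenvalues of $\Omega$ are kept above a fixed floor $\tau>0$, the mixing weights are fixed, and the spikes are extremely narrow.

We strengthen these theorems in three respects.
\begin{enumerate}
\item \emph{Rate and range.} For the same prior, $n\epsilon_n^2$ can be replaced by $q+s^\Omega\log q+s^B\log(pq)$, and the assumption $\epsilon_n\to0$ by $\log q=o(n)$. The bound holds for the log-affinity, the regression function and the residual covariance matrix. It holds for the precision matrix too, after capping its eigenvalues if the bound is not $O(n)$. There is a matching minimax lower bound.
\item \emph{Generality.} These results are instances of an oracle inequality that needs neither exact sparsity nor a linear mean. It permits hyperpriors on the mixing weights, and it identifies the order of the error caused by wide spikes.
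\item \emph{The floor.} Let $L$ be the logarithmic prior penalty on a coefficient. Over the classes considered in Section~\ref{sec:floor}, the prior without a floor attains prediction loss $O(s^BL)$ if and only if $s^BL=O(n)$. Well beyond this threshold, a small floor $\tau$ gives worst-case loss of exact order $s^BL/\tau$, and the posterior without a floor is inconsistent.
\end{enumerate}

Section~\ref{sec:background} describes the prior and earlier work.
Section~\ref{sec:contraction} proves the contraction theorems, and Section~\ref{sec:comparison} compares them with known rates.
Sections~\ref{sec:floor} and~\ref{sec:lower} contain the converse results, and Section~\ref{sec:discussion} lists what remains open.

\section{Background}\label{sec:background}

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and entrywise $\ell_1$ norms.
Let $\Sigma=\Omega^{-1}$ and $Q=q(q-1)/2$.
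Let $s(B)$ count the non-zero entries of $B$, and $s(\Omega)$ those of $\Omega$ above the diagonal.
The columns of the $n\times p$ design $X$ have norm $\sqrt n$, so that $\max\{n,p\}\le\|X\|_2^2\le np$.
Finally, $f_{\mu,\Omega}$ is the density of an $n\times q$ Gaussian matrix $Y$ with mean $\mu$ and independent rows of precision $\Omega$. Model~\eqref{eq:model} has $\mu=XB$.

\subsection{The mSSL prior}

Draw a set $S$ of positions in $B$ and a set $T$ of positions above the diagonal of $\Omega$ with probability $w(S,T)$.
Given $(S,T)$, all free entries are independent.
The entries of $B$ are $\mathrm{Laplace}(\lambda_1)$ on $S$ (the slab) and $\mathrm{Laplace}(\lambda_0)$ elsewhere (the spike), where $\mathrm{Laplace}(\lambda)$ has density $\frac\lambda2e^{-\lambda|x|}$.
The off-diagonal entries of $\Omega$ are $\mathrm{Laplace}(\xi_1)$ on $T$ and $\mathrm{Laplace}(\xi_0)$ elsewhere.
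The diagonal entries are $\mathrm{Exp}(\xi_1)$.
Call the resulting law $\tPi$. The mSSL prior with floor $\tau\ge0$ is
\[
\Pi=\tPi(\,\cdot\mid\Omega\succ\tau I).
\]
Usually positions enter $S$ and $T$ independently with probabilities $\theta$ and $\eta$.
\citet{DRG} give $\theta$ and $\eta$ Beta hyperpriors and take $\tau=0$.
\citet{SD} fix $\tau>0$ and take
\begin{equation}\label{eq:oldtuning}
\begin{aligned}
(1-\theta)/\theta&\sim(pq)^{2+\alpha_1},&\lambda_0&\sim\max\{n,pq\}^{5/2+\alpha_2},&\lambda_1&\asymp1/n,\\
(1-\eta)/\eta&\sim Q^{2+\alpha_3},&\xi_0&\sim\max\{n,Q\}^{4+\alpha_4},&\xi_1&\asymp1/\max\{n,Q\},
\end{aligned}
\end{equation}
for positive constants $\alpha_1,\dots,\alpha_4$.

\subsection{Spike-and-slab asymptotics}

For Gaussian graphical models, \citet{BG} obtained the squared Frobenius rate $(q+s^\Omega)\log q/n$, and \citet{Sagar} did so for horseshoe-like priors.
\citet{NJG} and \citet{JG} treated sparse regression with unknown covariance.
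They proved contraction in log-affinity by combining likelihood ratio tests over small pieces of a sieve.
This method underlies \citet{SD} and the chain graph analysis of \citet{SSD}.
More recent extensions include outcomes of mixed type \citep{GD25} and varying coefficients \citep{GD26}.
These results concern total sparsity below the sample size.
\citet{CL} allow many more responses, but their theory is for a two-step fractional posterior that ignores residual dependence when it estimates $B$.
Oracle inequalities in R\'enyi divergence are known for fractional posteriors in great generality \citep{BPY}, with constants that diverge as the likelihood exponent tends to one.

Our proof borrows the piecewise tests of \citet{NJG}, the prior mass ratios of \citet{GGV}, and the summability of powers of prior masses used by \citet{Walker}.
The additional ingredients are a test that works on pieces as large as the contraction radius (Lemma~\ref{lem:test}) and a volume bound for the diagonal of $\Omega$ (Lemma~\ref{lem:diag}).
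Neither requires $\Omega$ to be close to $\Omega_0$ in operator norm.

\section{Asymptotic theory of mSSL}\label{sec:theory}

The data have density $f_0=f_{\mu_0,\Omega_0}$, where $\mu_0$ is an arbitrary $n\times q$ matrix.
Fix constants $a\in(0,1)$, $A\ge1$ and $0<\tau_0<\underline b<1<\overline b$. Put
\[
\cH=\{\Omega:\underline bI\preceq\Omega\preceq\overline bI\},\qquad b=\max\{\overline b,1/\underline b\},\qquad\ell=\log(n/\xi_1).
\]
We let $n,q\to\infty$ and make the following assumptions. Only the first involves the truth.
\begin{description}
\item[C1] Spectrum: $\Omega_0\in\cH$ and $0\le\tau\le\tau_0$.
\item[C2] Weights: there are $L_B\ge(1+a)\log p$ and $L_\Omega\ge(1+a)\log q$ such that, for all $S$ and $T$,
\[
e^{-A(q+|S|L_B+|T|L_\Omega)}\le w(S,T)\le e^{-|S|L_B-|T|L_\Omega}.
\]
\item[C3] Slabs: $\lambda_1,\xi_1\le1$, $\ell=o(n)$, $\ell\le AL_\Omega$ and $\ell+\log(1/\lambda_1)\le AL_B$.
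\item[C4] Spikes: $\lambda_0\ge e^{a\ell}L_B\|X\|_2$, $\xi_0\ge\sqrt nL_\Omega$ and $qL_\Omega/\xi_0\to0$.
\end{description}
Fixed weights $\theta\le p^{-1-a}$ and $\eta\le q^{-1-a}$ that tend to zero satisfy C2 with $L_B=\log(1/\theta)$ and $L_\Omega=\log(1/\eta)$.
In particular, the tuning~\eqref{eq:oldtuning} satisfies C2--C4 for every design as soon as $\log n\lesssim\log q=o(n)$.
Hyperpriors are allowed as well.
If the weight of $N$ positions is $\mathrm{Beta}(1,v)$ with $v=N^{2+a}$, a given set of size $s$ has probability $v\,s!/\prod_{i=0}^s(v+N-i)$, which lies between $(2v)^{-s}/2$ and $(N/v)^s$.
So C2 holds with $L_B=(1+a)\log(pq)$ and $L_\Omega=(1+a)\log Q$.

Throughout, $c$ and $C$ are positive constants that depend only on the fixed constants in the assumptions, and inequalities are asserted for large $n$.
Note that C3 forces $L_B,L_\Omega\to\infty$.
Our limits hold along every sequence of designs and true parameters that satisfies the hypotheses, and so they hold uniformly.

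\subsection{Posterior contraction of the mSSL}\label{sec:contraction}

Let $x_1,\dots,x_q$ now denote the eigenvalues of $H=\Omega_0^{-1/2}\Omega\Omega_0^{-1/2}$.
The log-affinity of the whole sample is
\begin{equation}\label{eq:rho}
\rho(\mu,\Omega)=-\log\int\sqrt{f_{\mu,\Omega}f_0}
=\underbrace{\frac n4\sum_{k}\psi(x_k)}_{\rho_1(\Omega)}+\underbrace{\frac14\big\|(\mu-\mu_0)(\Sigma+\Sigma_0)^{-1/2}\big\|_F^2}_{\rho_2(\mu,\Omega)},
\end{equation}
where $\psi(x)=\log\{1+(x-1)^2/(4x)\}$. This is $n$ times the loss in Theorem 1 of \citet{SD}.
Writing $K$ for the Kullback--Leibler divergence, define
\begin{equation}\label{eq:rate}
r_n=q+\frac{npq}{\lambda_0^2}+\frac{nq^2}{\xi_0^2}
+\inf_{B^*,\ \Omega^*\in\cH}\Big\{K(f_0,f_{XB^*,\Omega^*})+s(B^*)L_B+\lambda_1\|B^*\|_1+s(\Omega^*)L_\Omega\Big\}.
\end{equation}
With $C_0$ the constant of Lemma~\ref{lem:floor} below, also define
\[
\kappa_n=\min\Big\{\frac1\tau,\ \exp\Big[C_0\Big(1+\frac{r_n+q\ell}n\Big)\Big]\Big\},\qquad z_n=\frac1{\sqrt n}+\frac{qL_\Omega}{\xi_0}.
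\]

\begin{theorem}[Oracle inequality in log-affinity]\label{thm:main}
Assume C1--C4 and $\kappa_nz_n^2\to0$. There is a constant $M$ such that
\[
\E_0\Pi\big(\rho(XB,\Omega)\ge Mr_n\mid Y\big)\longrightarrow0 .
\]
In particular, $\kappa_n$ is bounded and the conclusion holds in each of the following cases:
\begin{enumerate}
\item[(i)] $\tau>0$ is fixed, and $r_n$ is of any size;
\item[(ii)] $\tau=0$ and $r_n+q\ell=O(n)$.
\end{enumerate}
\end{theorem}

The proof takes five lemmas. We first record some elementary facts.
The function $\psi$ satisfies
\begin{equation}\label{eq:psi}
\psi(x)=\psi(1/x)\ge\Big(\frac{x-1}{x+1}\Big)^2,\qquad\log(x/4)\le\psi(x)\le\log x\quad(x\ge1).
\end{equation}
Consequently,
\begin{equation}\label{eq:split}
\rho_1(\Omega)\le2r\quad\Longrightarrow\quad\#\{k:x_k>2\}+\sum_{k:x_k\le2}(x_k-1)^2\le72r/n .
\end{equation}
Let $D=\int_{\Omega\succ\tau I}(f_{XB,\Omega}/f_0)\,d\tPi$.
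By Fubini's theorem, for every set $\mathcal A\subset\{\Omega\succ0\}$, test $\varphi$ and number $D_0>0$,
\begin{equation}\label{eq:basic}
\E_0\big[\Pi(\mathcal A\mid Y)1\{D\ge D_0\}\big]\le\E_0\varphi+D_0^{-1}\int_{\mathcal A}\E_{XB,\Omega}(1-\varphi)\,d\tPi .
\end{equation}
We will use the abbreviations
\[
v_n=(\xi_1/\sqrt n)^q\ge e^{-q\ell},\qquad t_B=L_B/\lambda_0,\qquad t_\Omega=L_\Omega/\xi_0,\qquad\Lambda=e^{a\ell},\qquad\Omega_\Lambda=(\Sigma+\Sigma_0/\Lambda)^{-1}\preceq b\Lambda I .
\]
The factor $v_n$ is the prior cost of locating the diagonal of $\Omega$.
It will appear in both the numerator and the denominator of the posterior, which is why the term $q$ in~\eqref{eq:rate} carries no logarithm.

Lemma~\ref{lem:KL} bounds the denominator. It applies Jensen's inequality to a symmetric perturbation, as in \citet{CSV}.
We allow a nearly singular $\Omega^*$ for later use.

\begin{lemma}[Evidence bound]\label{lem:KL}
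Let $0<\sigma\le1$, $(\tau+\sigma)I\preceq\Omega^*\preceq2bI$ and $qt_\Omega\le\sigma/4$. For any $B^*$, put $f_*=f_{XB^*,\Omega^*}$ and
\[
\Xi=\{q+s(\Omega^*)\}\log\frac e\sigma+\frac{npq}{\lambda_0^2}+\frac{nq^2}{\sigma^2\xi_0^2}+s(B^*)L_B+\lambda_1\|B^*\|_1+s(\Omega^*)L_\Omega .
\]
Then $D\ge v_n\exp\{-2K(f_0,f_*)-C\Xi\}$ with $\P_0$-probability at least $1-C/q$.
In particular, there is a constant $C_1$ with $\P_0(D\ge v_ne^{-C_1r_n})\to1$.
\end{lemma}

\begin{proof}
Let $S$ and $T$ be the supports of $B^*$ and $\Omega^*$.
Let $\nu$ be the law of $(B^*+V,\Omega^*+W)$, where $W$ is a symmetric matrix and the free entries of $(V,W)$ are independent, with the following laws.
\begin{itemize}
\item On $S$, on $T$ and on the diagonal, they are uniform on centered intervals of half-widths $1/(p\sqrt n)$, $\sigma/(4q\sqrt n)$ and $\sigma/(4\sqrt n)$, respectively.
\item The other entries of $V$ are $\mathrm{Laplace}(\lambda_0)$. The other entries of $W$ are $\mathrm{Laplace}(\xi_0)$ conditioned on $[-t_\Omega,t_\Omega]$.
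\end{itemize}
Bounding row sums gives $\|W\|_2\le\sigma/2$, so $\nu$ is supported on $\{\Omega\succ\tau I\}$.

Compare the density of $\tPi(\cdot\mid S,T)$ with that of $\nu$, one coordinate at a time.
The ratio is at least $c\lambda_1e^{-\lambda_1|\beta^*_{jk}|}/(p\sqrt n)$ on $S$, at least $c\xi_1\sigma/(q\sqrt n)$ on $T$, and at least $c\xi_1\sigma/\sqrt n$ on the diagonal.
The remaining coordinates together contribute at least $(1-e^{-L_\Omega})^Q\ge e^{-q}$.
By C2 and C3, therefore, $\tPi\ge v_ne^{-C\Xi}\nu$.

Put $\tilde W=(\Omega^*)^{-1/2}W(\Omega^*)^{-1/2}$, so that $\|\tilde W\|_2\le1/2$.
Since $V$ and $W$ are independent and centered, for every $Y$,
\[
\int\log\frac{f_{XB,\Omega}}{f_*}\,d\nu=\frac n2\E\log\det(I+\tilde W)-\frac12\E\|XV(\Omega^*)^{1/2}\|_F^2
\ge-\frac n{2\sigma^2}\E\|W\|_F^2-bn\,\E\|V\|_F^2\ge-C\Xi .
\]
Here we used $\log(1+u)\ge u-u^2$ for $|u|\le1/2$.
Jensen's inequality now gives $D\ge v_ne^{-C\Xi}f_*/f_0$.

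Finally, put $H^*=\Omega_0^{-1/2}\Omega^*\Omega_0^{-1/2}$ and $\mu^*=(XB^*-\mu_0)\Omega_0^{1/2}$. Under $\P_0$, the mean and variance of $\log(f_0/f_*)$ are
\[
K=\frac n2\{\tr H^*-q-\log\det H^*\}+\frac12\|\mu^*(H^*)^{1/2}\|_F^2
\qquad\text{and}\qquad\frac n2\|H^*-I\|_F^2+\|\mu^*H^*\|_F^2 .
\]
The variance is at most $CK$ because $\|H^*\|_2\le2b^2$.
Chebyshev's inequality gives $\P_0\{\log(f_0/f_*)>2K+q\}\le C/q$.
For the last claim, take $\sigma=\underline b-\tau_0$ and a pair that attains the infimum in~\eqref{eq:rate} to within $q$.
\end{proof}

The likelihood supplies an eigenvalue floor of its own, which deteriorates as $r_n/n$ grows.

\begin{lemma}[Automatic floor]\label{lem:floor}
If the constant $C_0$ is large enough, then $\E_0\Pi(\|\Sigma\|_2>\kappa_n\mid Y)\to0$.
\end{lemma}

\begin{proof}
There is nothing to prove when $\kappa_n=1/\tau$.
Otherwise, let $\varphi$ reject when $\|Y-\mu_0\|_2^2>8b(n+q)$.
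A standard Gaussian $n\times q$ matrix has norm above $\sqrt n+\sqrt q+t$ with probability at most $e^{-t^2/2}$ \citep{DS}, so $\E_0\varphi\to0$.
Suppose that $u^\top\Sigma u>\kappa_n$ for a unit vector $u$. Then the density of $Yu$ is at most $(2\pi\kappa_n)^{-n/2}$, whatever the mean.
A ball of radius $t$ in $\R^n$ has volume at most $(2\pi et^2/n)^{n/2}$. Hence
\[
\E_{XB,\Omega}(1-\varphi)\le\{8eb(1+q/n)/\kappa_n\}^{n/2}\le e^{-n}v_ne^{-C_1r_n}
\]
for large $C_0$. Apply~\eqref{eq:basic} and Lemma~\ref{lem:KL}.
\end{proof}

Next we show that the off-diagonal entries and a bound on $\rho_1$ determine most of the diagonal to accuracy about $n^{-1/2}$.
A \emph{cube} is a set $n^{-1/2}(j+[0,1)^q)$ with $j\in\{0,1,\dots\}^q$.

\begin{lemma}[Volume of the diagonal]\label{lem:diag}
For every $\varepsilon>0$ there is $M_\varepsilon$ such that the following holds for large $n$, all $r\ge M_\varepsilon q$ and all $t\ge0$.
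Let $\mathcal A$ be a set of positive definite matrices with $\rho_1\le2r$, whose off-diagonal parts are within Frobenius distance $\sqrt{r/n}$ of one another.
\begin{enumerate}
\item[(a)] The diagonals of the members with $\xi_1\tr\Omega\ge t$ lie in a set of $\mathrm{Exp}(\xi_1)^{\otimes q}$-probability at most $v_ne^{\varepsilon r-t/2}$.
\item[(b)] The diagonals of the members with $\xi_1\tr\Omega\le t$ meet at most $e^{\varepsilon r+t/2}$ cubes.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\Omega'\in\mathcal A$, with cube index $j'$, and let $\Omega\in\mathcal A$ have cube index $j$.
By~\eqref{eq:split}, each of $\Omega-\Omega_0$ and $\Omega'-\Omega_0$ is the sum of a matrix of rank at most $Cr/n$ and a matrix of squared Frobenius norm at most $Cr/n$.
Since the off-diagonal parts are close, the diagonal matrix $\mathrm{diag}(\Omega-\Omega')$ has such a decomposition too.
By the Eckart--Young theorem, there is a set $\mathcal J$ with $|\mathcal J|\le Cr/n$ and $\sum_{k\notin\mathcal J}(\omega_{kk}-\omega'_{kk})^2\le Cr/n$.
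The Cauchy--Schwarz inequality gives $\sum_{k\notin\mathcal J}|j_k-j_k'|\le C\sqrt{qr}$ for $r\ge q$.

There are at most $2^q$ sets $\mathcal J$.
In dimension at most $q$, there are at most $\{2e(1+N/q)\}^q$ integer vectors of $\ell_1$ norm at most $N$.
Summing a geometric series for each coordinate in $\mathcal J$, we find that the cubes met by $\mathcal A$ satisfy
\[
\sum_j\exp\Big(-\frac{\xi_1\|j\|_1}{2\sqrt n}\Big)\le\big(C\sqrt{r/q}\big)^q\Big(1+\frac{2\sqrt n}{\xi_1}\Big)^{Cr/n}
\le\exp\Big\{Cq\log\frac{er}q+\frac{Cr\ell}n\Big\}\le e^{\varepsilon r}.
\]
The last step uses $r\ge M_\varepsilon q$ and $\ell=o(n)$.
The part of cube $j$ on which $\xi_1\tr\Omega\ge t$ has probability at most $v_ne^{-t/2}$ times the $j$th summand, which proves (a).
Every cube counted in (b) has summand at least $e^{-t/2}$, which proves (b).
\end{proof}

We now construct the sieve.
Let $\Gamma$ be the product spike-and-slab law of $B$ and the off-diagonal part of $\Omega$, with slab odds $e^{-L_B}$ and $e^{-L_\Omega}$.
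Since $(1+e^{-L_B})^{pq}(1+e^{-L_\Omega})^Q\le e^{2q}$, C2 gives
\begin{equation}\label{eq:dom}
\tPi\le e^{2q}\,\Gamma\otimes\mathrm{Exp}(\xi_1)^{\otimes q}.
\end{equation}
For each entry of $B$, partition the line into the \emph{central} interval $[-t_B,t_B]$ and intervals of length $h_B=1/(p\sqrt{n\Lambda})$.
For each off-diagonal entry of $\Omega$, use $[-t_\Omega,t_\Omega]$ and intervals of length $h_\Omega=1/(q\sqrt n)$.
A \emph{cell} is a product of such intervals.
Let $U$ and $Z$ be the matrices that keep the central entries of $B$ and of the off-diagonal part of $\Omega$, and are zero elsewhere.

Put $\cG_r=\{(B,\Omega):\Omega\succ0,\ \rho_1(\Omega)\le2r\}$.
For $\delta\in(0,1/8]$, let $\cF_r$ consist of the members of $\cG_r$ that lie in a cell of $\Gamma$-probability at least $e^{-\delta r}$ and satisfy
\begin{equation}\label{eq:sieve}
\|XU\Omega_\Lambda^{1/2}\|_F^2+\|XU\|_F^2+n\|U\|_F^2\le\delta r,\qquad n\|Z\|_F^2\le\delta r,\qquad\xi_1\tr\Omega\le\delta r .
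\end{equation}

\begin{lemma}[Sieve]\label{lem:sieve}
There are $c_\delta,M_\delta>0$ such that, for large $n$ and all $r\ge M_\delta r_n$,
\[
\tPi(\cG_r)\le v_ne^{\delta r},\qquad\tPi(\cG_r\setminus\cF_r)\le v_ne^{-c_\delta r},
\]
and $\cF_r$ meets at most $e^{2\delta r}$ products of a cell and a cube.
\end{lemma}

\begin{proof}
\emph{Cells of small probability.}
For $u>0$ and $0<\gamma\le1/2$,
\[
\sum_{j\ge0}\{(1-e^{-u})e^{-ju}\}^{1-\gamma}\le2(1-e^{-u})^{-\gamma}.
\]
For an entry of $B$, the spike and the slab each put $\Gamma$-mass at most $e^{-L_B}$ outside the central interval.
On each side this mass is spread geometrically, with $u\ge\lambda_1h_B$.
By C3, $\log\{1/(\lambda_1h_B)\}\le(1+A)L_B$.
Choose $\gamma$ so that $\{1-(2+A)\gamma\}(1+a)=1$. The interval probabilities $\pi_j$ of the entry then satisfy
\[
\sum_j\pi_j^{1-\gamma}\le1+Ce^{-(1-\gamma)L_B}(\lambda_1h_B)^{-\gamma}\le1+C/p .
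\]
The same calculation gives $1+C/q$ for an off-diagonal entry of $\Omega$.
Multiplying over entries, $\sum\Gamma(\text{cell})^{1-\gamma}\le e^{Cq}$.
So the cells of probability below $e^{-\delta r}$ have total probability at most $e^{Cq-\gamma\delta r}$.

\emph{Central entries.}
If $F$ is a convex, $\lambda$-Lipschitz function of independent variables in $[-t,t]$, then $\P(F>\E F+u)\le\exp\{-u^2/(8t^2\lambda^2)\}$ \citep[Theorem 6.10]{BLM}.
For a seminorm $F$ with $t^2\lambda^2\le2$, this yields
\begin{equation}\label{eq:conc}
\P(F^2>y)\le e^{-y/64}\qquad\text{whenever }y\ge4\E F^2 .
\end{equation}
Under $\Gamma$, the entries of $U$ are independent, symmetric and bounded by $t_B$.
Their variance is at most $2/\lambda_0^2+e^{-L_B}t_B^2\le3/\lambda_0^2$.
Fix $\Omega$ with $\rho_1(\Omega)\le2r$, and let $F(U)^2$ be the first quantity in~\eqref{eq:sieve}.
By C4, $t_B\|X\|_2\le1/\Lambda$, so $t_B^2\lambda^2\le t_B^2\|X\|_2^2(b\Lambda+2)\le2$.
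By~\eqref{eq:split}, $\tr\Omega_\Lambda\le b\sum_k\min\{x_k,\Lambda\}\le C(q+\Lambda r/n)$.
As $\lambda_0^2\ge\Lambda^2p$,
\[
\E F^2\le\frac{3np}{\lambda_0^2}(\tr\Omega_\Lambda+2q)\le C(r_n+r/\Lambda)\le\delta r/4 .
\]
Thus, for this $\Omega$, the first condition in~\eqref{eq:sieve} fails with probability at most $e^{-\delta r/64}$.
For $F=\sqrt n\|Z\|_F$ we have $t_\Omega^2\lambda^2=2nt_\Omega^2\le2$ and $\E F^2\le3nq^2/\xi_0^2\le3r_n$.
So the second condition also fails with probability at most $e^{-\delta r/64}$.

\emph{Combining the bounds.}
Apply Lemma~\ref{lem:diag}(a) to each section of $\cG_r$ with a fixed off-diagonal part.
With $t=0$ this gives $\tPi(\cG_r)\le v_ne^{\varepsilon r}$.
Next use~\eqref{eq:dom}. For the first condition in~\eqref{eq:sieve}, integrate over $B$ first. For the other conditions, integrate over the diagonal first. This gives
\[
\tPi(\cG_r\setminus\cF_r)\le v_ne^{2q+\varepsilon r}\big(e^{Cq-\gamma\delta r}+2e^{-\delta r/64}+e^{-\delta r/2}\big).
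\]
The two probability bounds follow by taking $\varepsilon$ small and then $M_\delta$ large.

Finally, $\cF_r$ meets at most $e^{\delta r}$ cells.
Two of its members in the same cell have off-diagonal parts at squared distance at most $(4\delta r+1)/n\le r/n$.
By Lemma~\ref{lem:diag}(b), each cell accounts for at most $e^{\varepsilon r+\delta r/2}\le e^{\delta r}$ cubes.
\end{proof}

The pieces of this sieve have squared Frobenius diameter of order $\delta r/n$, which may diverge.
A single test still suffices for each piece, because the first-order effects of perturbing $\Omega$ cancel between the two error probabilities.

\begin{lemma}[Test condition]\label{lem:test}
There is a constant $c_1\in(0,1)$ such that the following holds for large $n$.
For every $r>0$, $\kappa\ge1$, $\mu_1$ and $\Omega_1\succ0$, there is a test $\varphi$ with $\E_0\varphi\le e^{-c_1r}$ and $\E_{\mu,\Omega}(1-\varphi)\le e^{-c_1r}$ for all $(\mu,\Omega)$ satisfying
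\begin{gather*}
\rho(\mu,\Omega)\ge r,\qquad\|\Sigma\|_2\le\kappa,\qquad\kappa\|\Omega-\Omega_1\|_2^2\le c_1,\\
\max\big\{\xi_1\tr\Omega,\ \|(\mu-\mu_1)\Omega_\Lambda^{1/2}\|_F^2,\ n\|\Omega-\Omega_1\|_F^2\big\}\le c_1r .
\end{gather*}
\end{lemma}

\begin{proof}
\emph{Step 1: adding noise to cap the precision.}
Let $N$ be a standard Gaussian matrix independent of $Y$, and set
\[
Y'=(1+1/\Lambda)^{-1/2}\{(Y-\mu_0)\Omega_0^{1/2}+\Lambda^{-1/2}N\}.
\]
Averaging over $N$ turns a test based on $Y'$ into a test based on $Y$ with the same errors.
Under $f_0$, $Y'$ is standard Gaussian. Under $f_{\mu,\Omega}$ it has density $f_{\mu',\Omega'}$, where
\[
\mu'=(1+1/\Lambda)^{-1/2}(\mu-\mu_0)\Omega_0^{1/2},\qquad\Omega'=g(H),\qquad g(x)=\frac{(\Lambda+1)x}{\Lambda+x}.
\]
Define $\mu_1'$, $H_1$ and $\Omega_1'$ likewise, and let $\rho'=\rho_1'+\rho_2'$ be the log-affinity between $f_{\mu',\Omega'}$ and $f_{0,I}$.

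We claim that little log-affinity is lost.
We have $\rho_2'\ge\rho_2/3$, because $\Sigma+\Sigma_0+2\Sigma_0/\Lambda\preceq3(\Sigma+\Sigma_0)$.
Also,
\[
\frac{(g(x)-1)^2}{4g(x)}=\frac{(x-1)^2}{4x}\cdot\frac{\Lambda^2}{(\Lambda+1)(\Lambda+x)},
\]
so $\psi(g(x))\ge\psi(x)/4$ for $x\le\Lambda$.
For $x>\Lambda$, \eqref{eq:psi} gives $\psi(g(x))\ge\log(\Lambda/8)\ge a\ell/2$ and $\psi(x)\le\log x\le\ell+\xi_1x/n$.
Summing over the eigenvalues, $\rho\le(4/a)\rho'+b\xi_1\tr\Omega/4$.
Hence $\rho'\ge r':=ar/8$ if $c_1\le2/b$.

The identity
\[
\Omega'-\Omega_1'=\Lambda(\Lambda+1)(\Lambda I+H)^{-1}(H-H_1)(\Lambda I+H_1)^{-1}
\]
shows that $\|\Omega'-\Omega_1'\|\le2b\|\Omega-\Omega_1\|$ in both operator and Frobenius norm.
Moreover $\Omega'\succeq I/(b\kappa)$ and $\|(\mu'-\mu_1')(\Omega')^{1/2}\|_F=\|(\mu-\mu_1)\Omega_\Lambda^{1/2}\|_F$.
Take $c_1$ small and drop the primes on the data and parameters.
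We may then assume that $f_0=f_{0,I}$ and that, with $\Delta=\Omega-\Omega_1$,
\begin{equation}\label{eq:reduced}
\rho(\mu,\Omega)\ge r',\quad\|\Sigma\|_2\le b\kappa,\quad b\kappa\|\Delta\|_2^2\le\frac1{16},\quad n\|\Delta\|_F^2\le\frac{r'}8,\quad\|(\mu-\mu_1)\Omega^{1/2}\|_F^2\le\frac{r'}8 .
\end{equation}

\emph{Step 2: a second-order identity.}
For symmetric $P$ with $I+P\succ0$, completing the square gives
\begin{align*}
J(P)&:=(2\pi)^{-nq/2}\int\exp\Big\{-\tfrac14\tr\big[(y-\mu_1)P(y-\mu_1)^\top\big]-\tfrac14\|y\|_F^2\Big\}\,dy\\
&=\det\Big(\frac{I+P}2\Big)^{-n/2}\exp\Big\{-\tfrac14\tr\big[\mu_1\{I-(I+P)^{-1}\}\mu_1^\top\big]\Big\}.
\end{align*}
Let $\mathcal L=(f_{\mu_1,\Omega_1}/f_0)^{1/2}$ and $\bar\rho=\rho(\mu_1,\Omega)$. Then
\[
\E_0\mathcal L=(\det\Omega_1)^{n/4}J(\Omega-\Delta),\qquad
\E_{\mu_1,\Omega}\mathcal L^{-1}=\frac{(\det\Omega)^{n/2}}{(\det\Omega_1)^{n/4}}J(\Omega+\Delta),\qquad
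e^{-\bar\rho}=(\det\Omega)^{n/4}J(\Omega).
\]
Write $G=I+\Omega$ and $\tilde\Delta=G^{-1/2}\Delta G^{-1/2}$, so that $\|\tilde\Delta\|_2\le\|\Delta\|_2\le1/4$. It follows that
\begin{align*}
\log\big(\E_0\mathcal L\cdot\E_{\mu_1,\Omega}\mathcal L^{-1}\big)
&=-2\bar\rho-\frac n2\log\det(I-\tilde\Delta^2)+\frac12\tr\big[\mu_1G^{-1/2}\tilde\Delta^2(I-\tilde\Delta^2)^{-1}G^{-1/2}\mu_1^\top\big]\\
&\le-2\bar\rho+\frac23n\|\Delta\|_F^2+\frac23\|\Delta\|_2^2\|\mu_1\|_F^2 .
\end{align*}
By~\eqref{eq:rho}, $\|\mu_1\|_F^2\le8b\kappa\bar\rho$, so the last term is at most $\bar\rho/3$.
Since $(\Sigma+I)^{-1}\preceq\Omega$, we also have $r'\le\rho(\mu,\Omega)\le2\bar\rho+\frac12\|(\mu-\mu_1)\Omega^{1/2}\|_F^2$, and so $\bar\rho\ge15r'/32$.
Together with~\eqref{eq:reduced}, these bounds give $\E_0\mathcal L\cdot\E_{\mu_1,\Omega}\mathcal L^{-1}\le e^{-r'/2}$.

\emph{Step 3: the test.}
Let $\varphi=1\{\mathcal L>e^{r'/4}\E_0\mathcal L\}$, which does not depend on $(\mu,\Omega)$.
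Markov's inequality gives $\E_0\varphi\le e^{-r'/4}$ and $\E_{\mu_1,\Omega}(1-\varphi)\le e^{-r'/4}$.
By the Cauchy--Schwarz inequality,
\[
\E_{\mu,\Omega}(1-\varphi)\le e^{-r'/8}\exp\big\{\tfrac12\|(\mu-\mu_1)\Omega^{1/2}\|_F^2\big\}\le e^{-r'/16}.
\]
It remains to require $c_1\le a/128$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\delta=c_1/8$, let $r\ge Mr_n$ with $M$ large, and consider the shell
\[
\mathcal S_r=\{\Omega\succ0,\ r\le\rho(XB,\Omega)<2r,\ \|\Sigma\|_2\le\kappa_n\}\subset\cG_r .
\]
Cells and cubes cut $\cF_r$ into at most $e^{2\delta r}$ pieces.
In each piece choose a member $(B_1,\Omega_1)$, let $U_1$ be the central part of $B_1$, and put $\mu_1=X(B_1-U_1)$.
If $(B,\Omega)$ is in the same piece, the entries of $(B-U)-(B_1-U_1)$ are at most $h_B$ in absolute value. By~\eqref{eq:sieve},
\begin{align*}
\|(XB-\mu_1)\Omega_\Lambda^{1/2}\|_F^2&\le2\delta r+2b\Lambda\|X\|_2^2\,pq\,h_B^2\le2\delta r+2bq,\\
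n\|\Omega-\Omega_1\|_F^2&\le4\delta r+1+q,\\
\|\Omega-\Omega_1\|_2&\le2qt_\Omega+qh_\Omega+n^{-1/2}=2z_n .
\end{align*}
As $\kappa_nz_n^2\to0$, Lemma~\ref{lem:test} applies to all members of the piece that lie in $\mathcal S_r$.
Use the maximum of the resulting tests in~\eqref{eq:basic}, with $D_0=v_ne^{-C_1r_n}$. By Lemma~\ref{lem:sieve},
\[
\E_0\big[\Pi(\mathcal S_r\mid Y)1\{D\ge D_0\}\big]\le e^{(2\delta-c_1)r}+e^{C_1r_n}\big(e^{(\delta-c_1)r}+e^{-c_\delta r}\big)\le3e^{-cr}.
\]
The sum of these bounds over $r=2^jMr_n$, $j\ge0$, tends to zero because $r_n\ge q\to\infty$.
Lemmas~\ref{lem:KL} and~\ref{lem:floor} dispose of the events $D<D_0$ and $\|\Sigma\|_2>\kappa_n$.
\end{proof}

We now pass from the log-affinity to the parameters.
Let $\bar\Omega$ be obtained from $\Omega$ by lowering to $b$ every eigenvalue that exceeds $b$.

\begin{theorem}[Posterior contraction of the parameters]\label{thm:param}
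Under the assumptions of Theorem~\ref{thm:main} there is a constant $M_1$ such that the following hold with expected posterior probability tending to one:
\begin{align*}
\|XB-\mu_0\|_F^2&\le M_1\kappa_nr_n,\\
\|\Sigma-\Sigma_0\|_F^2+\|\bar\Omega-\Omega_0\|_F^2&\le M_1\kappa_n^2\,r_n/n,\\
\|\Omega-\Omega_0\|_F^2&\le M_1e^{M_1r_n/n}\,r_n/n .
\end{align*}
In cases (i) and (ii) of Theorem~\ref{thm:main}, the first two bounds are of order $r_n$ and $r_n/n$. The third is of order $r_n/n$ whenever $r_n=O(n)$.
\end{theorem}

\begin{proof}
We may assume that $\rho\le Mr_n$ and $\|\Sigma\|_2\le\kappa_n$.
Then $\|XB-\mu_0\|_F^2\le4(\kappa_n+b)\rho_2$.
Since $1/x_k\le b\kappa_n$, \eqref{eq:psi} gives
\[
\|\Sigma-\Sigma_0\|_F^2\le b^2\sum_k(1/x_k-1)^2\le4b^2(1+b\kappa_n)^2\rho_1/n .
\]
The matrix $\bar\Omega^{-1}$ is the Frobenius projection of $\Sigma$ on the convex set $\{P\succeq I/b\}$, which contains $\Sigma_0$.
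Hence $\|\bar\Omega-\Omega_0\|_F\le b^2\|\bar\Omega^{-1}-\Sigma_0\|_F\le b^2\|\Sigma-\Sigma_0\|_F$.
Lastly, \eqref{eq:psi} gives $x_k\le4e^{4\rho_1/n}$, so that $\|\Omega-\Omega_0\|_F^2\le4b^2(1+4e^{4\rho_1/n})^2\rho_1/n$.
\end{proof}

Recovering $B$ itself requires a condition on the design.
Let $\phi^2(s)\le1$ be the infimum of $\|XV\|_F^2/(n\|V\|_F^2)$ over matrices $V$ with $1\le s(V)\le s$.

\begin{corollary}[Recovery of regression coefficients]\label{cor:B}
Suppose in addition that $\mu_0=XB_0$. For a constant $M_2$ and $s_n=s(B_0)+\lceil M_2r_n/L_B\rceil$,
\[
\E_0\Pi\Big(\|B-B_0\|_F^2>\frac{M_2\kappa_nr_n}{n\phi^2(s_n)}\ \Big|\ Y\Big)\longrightarrow0 .
\]
\end{corollary}

\begin{proof}
Let $r$ be a large multiple of $r_n$.
By Theorem~\ref{thm:main}, Lemma~\ref{lem:sieve} and~\eqref{eq:basic} with $\varphi=0$, the posterior concentrates on $\cF_r$.
An entry of $B$ is non-central with $\Gamma$-probability at most $2e^{-L_B}\le e^{-L_B/2}$.
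So $s(B-U)\le2\delta r/L_B$ on $\cF_r$, and there
\[
n\phi^2(s_n)\|B-U-B_0\|_F^2\le2\|X(B-B_0)\|_F^2+2\delta r,\qquad n\|U\|_F^2\le\delta r .
\]
Theorem~\ref{thm:param} completes the proof.
\end{proof}

\subsection{Comparison with known results}\label{sec:comparison}

In this subsection $\mu_0=XB_0$, the entries of $B_0$ are bounded, $s^B=s(B_0)$ and $s^\Omega=s(\Omega_0)$.

\textbf{The earlier mSSL rate.}
Take the tuning~\eqref{eq:oldtuning}, a fixed floor, and $\log n\lesssim\log q=o(n)$. Choosing $(B^*,\Omega^*)=(B_0,\Omega_0)$ gives
\[
r_n\lesssim q+s^\Omega\log q+s^B\log(pq)\lesssim n\epsilon_n^2 .
\]
Theorems~\ref{thm:main} and~\ref{thm:param} therefore contain Theorems 1 and 2 of \citet{SD}.
Under their assumptions case (ii) also applies, so their conclusions hold without the floor.
The gain in rate can be polynomial even within their range.
If $\log p\asymp n^{1/2}$, $q\asymp s^\Omega\asymp n^{1/3}$ and $s^B=1$, then $\epsilon_n^2\asymp n^{-1/6}$ while $r_n/n\lesssim n^{-1/2}$.

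\textbf{Very many responses.}
Suppose that $\log n\lesssim\min\{\log p,\log q\}$.
Take $\theta=p^{-2}$, $\eta=q^{-2}$, $\lambda_1=\xi_1=1$, and spikes that satisfy C4, $\lambda_0^2\ge np$ and $\xi_0^2\ge nq$. Then
\begin{equation}\label{eq:minimax}
r_n\lesssim q+s^\Omega\log q+s^B\log p .
\end{equation}
With a fixed floor, our theorems hold with no upper bound on $p$, $q$, $s^B$ or $s^\Omega$.

\textbf{Gaussian graphical model.}
Deleting $B$ from the proofs gives the squared rate $(q+s^\Omega\log q)/n$.
This removes the logarithm on $q$ from the rate of \citet{BG} and \citet{Sagar}.
With a fixed floor, it remains valid for $\Sigma$ and $\bar\Omega$ when $q\gg n$.

\textbf{Approximate sparsity.}
If $\|X\|_2^2\lesssim n$, take for $B^*$ the matrix $B_0$ hard-thresholded at $\sqrt{L_B/n}$.
This replaces $s^BL_B$ by $\sum_{j,k}\min\{n\beta_{0,jk}^2,L_B\}$, which can be small even if $B_0$ has no zero entries.

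\subsection{When the eigenvalue floor is necessary}\label{sec:floor}

The factor $\kappa_n$ in the prediction bound reflects a real failure of the posterior.
When many responses share a signal, a star-shaped and nearly singular $\Omega$ can explain that signal as noise, at a lower prior cost than the true coefficients.
\citet{AS} describe a related effect in robust regression, where a nearly singular precision matrix absorbs outliers that diverge in a common direction.
In our example the model is correctly specified and $\Omega_0=I$.

We assume that, for a constant $\phi_0\in(0,1]$,
\begin{equation}\label{eq:RE}
\phi_0^2n\|u\|_2^2\le\|Xu\|_2^2\le\phi_0^{-2}n\|u\|_2^2\quad\text{for all $u\in\R^p$ with at most $2m$ non-zero entries}.
\end{equation}
We also assume that
\begin{equation}\label{eq:extra}
L_\Omega\le AL_B,\qquad L_B=o(n),\qquad\lambda_0^2\ge np,\qquad\xi_0\ge n^2qL_\Omega .
\end{equation}
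The tuning~\eqref{eq:oldtuning} satisfies~\eqref{eq:extra} when $\log(pq)=o(n)$.

\begin{theorem}[Absorption of the signal]\label{thm:fail}
Assume C1--C4, \eqref{eq:RE} and~\eqref{eq:extra}, and let $\tau\to0$, with $\tau=0$ allowed.
There are constants $m_0$ and $c_*\in(0,1)$ with the following property.
Suppose that $m_0\le m\le p$ and that $R_n=mqL_B$ satisfies $R_n/n\to\infty$. Put
\[
\chi_n=\min\Big\{\frac1\tau,\ e^{c_*R_n/n},\ \frac n{L_B}\Big\}\longrightarrow\infty,\qquad\beta=\sqrt{c_*\chi_nL_B/n}\le1 .
\]
Let $\Omega_0=I$ and $\mu_0=XB_0$, where $B_0$ has all entries equal to $\beta$ in its first $m$ rows and is zero elsewhere.
Then $r_n\lesssim R_n$. However, with expected posterior probability tending to one, fewer than $mq/4$ entries of $B$ exceed $t_B$ in absolute value, and
\[
\|X(B-B_0)\|_F^2\ge\frac{c_*\phi_0^2}{16}\,\chi_nR_n .
\]
\end{theorem}

\begin{proof}
The bound on $r_n$ follows by inserting the truth in~\eqref{eq:rate}.
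We next construct a cheaper explanation of the data.
Let $u$ be the common column of $B_0$, let $t=\sqrt{q-1}$, and let $e_\star=(0,1,\dots,1)^\top/t$, a unit vector orthogonal to $e_1$.
With $\zeta=2/\chi_n$, put
\[
B^*=(1-t)\,ue_1^\top,\qquad\Omega^*=I-(1-\zeta)(e_1e_\star^\top+e_\star e_1^\top).
\]
Then $s(B^*)=m$, $\|B^*\|_1\le m\sqrt q$ and $s(\Omega^*)=q-1$.
The matrix $\Omega^*$ has eigenvalue $\zeta$ on $e_1+e_\star$, eigenvalue $2-\zeta$ on $e_1-e_\star$, and all other eigenvalues equal to one.
The unexplained mean is $X(B_0-B^*)=t\,Xu(e_1+e_\star)^\top$, whose rows lie in the first of these eigenspaces.
Since $\tr\Omega^*=q$,
\[
K(f_0,f_*)=\frac n2\log\frac1{\zeta(2-\zeta)}+\zeta(q-1)\|Xu\|_2^2\le\frac n2\log\chi_n+\frac{2qnm\beta^2}{\chi_n\phi_0^2}\le\frac{3c_*}{\phi_0^2}R_n .
\]
Lemma~\ref{lem:KL} applies with $\sigma=1/\chi_n\ge\max\{\tau,1/n\}$.
By C3 and~\eqref{eq:extra}, $\Xi+q\ell\le C(q+m\sqrt q)L_B$. So, with probability tending to one,
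\begin{equation}\label{eq:cheap}
D\ge\exp\big\{-R_n\big(6c_*/\phi_0^2+C/m+C/\sqrt q\big)\big\}.
\end{equation}

In contrast, matrices with many non-central entries are expensive. With $k=\lceil mq/4\rceil$,
\[
\Gamma\{s(B-U)\ge k\}\le\binom{pq}k(2e^{-L_B})^k\le(8ep\,e^{-L_B})^k\le e^{-aR_n/16}.
\]
Also $\E_\Gamma\|XU\|_F^2\le3npq/\lambda_0^2\le3q$, so~\eqref{eq:conc} gives $\Gamma(\|XU\|_F^2>R_n)\le e^{-R_n/64}$.
By~\eqref{eq:dom} and $q=o(R_n)$, the union of these two events has $\tPi$-probability at most $e^{-aR_n/100}$.
Choose $c_*$ and $m_0$ so that $6c_*/\phi_0^2+C/m_0\le a/200$.
Then~\eqref{eq:cheap} and~\eqref{eq:basic}, with $\varphi=0$, show that the union has vanishing posterior probability.

Outside the union, at least $q/2$ columns of $B-U$ have at most $m/2$ non-zero entries.
The corresponding columns of $B-U-B_0$ are $2m$-sparse and have at least $m/2$ entries equal to $-\beta$. By~\eqref{eq:RE},
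\[
\|X(B-U-B_0)\|_F^2\ge\phi_0^2n\beta^2mq/4=c_*\phi_0^2\chi_nR_n/4 .
\]
Since $\|XU\|_F^2\le R_n$ and $\chi_n\to\infty$, the triangle inequality finishes the proof.
\end{proof}

To combine Theorems~\ref{thm:param} and~\ref{thm:fail}, keep C1--C4, \eqref{eq:RE} and~\eqref{eq:extra}, and let $m_0\le m\le p$.
Consider the class in which $B_0$ has at most $m$ non-zero entries per column, all bounded by one, and $\Omega_0\in\cH$ has at most $mq$ edges.
On this class $r_n+q\ell\lesssim R_n$.

\textbf{A sharp threshold.}
For $\tau=0$, the posterior prediction loss is uniformly $O(R_n)$ if and only if $R_n=O(n)$.
Sufficiency is case (ii), and necessity is Theorem~\ref{thm:fail} applied along a subsequence.

\textbf{The exact cost of a small floor.}
Suppose that $L_B/n\le\tau\to0$ and $R_n\ge c_*^{-1}n\log(1/\tau)$.
Then $\kappa_nz_n^2\le4/L_B\to0$ and $\chi_n=1/\tau$. The worst-case prediction loss is therefore of exact order $R_n/\tau$.

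\textbf{Inconsistency.}
If $\tau=0$ and $R_n\ge c_*^{-1}n\log n$, then $\beta=\sqrt{c_*}$ is constant, and the posterior loss is at least a constant multiple of $\|XB_0\|_F^2$.
An example is an orthogonal design with $p=\lfloor n/2\rfloor$, $m\asymp n^{1/3}$ and $q\asymp n^{3/4}$.
There, least squares estimates every entry of $B_0$ to within $O_P(\sqrt{\log n/n})$, yet the mSSL posterior misses more than three quarters of the signals.

\subsection{Lower bounds}\label{sec:lower}

We finish by showing that no term of $r_n$ can be dropped.
The first result uses standard packing arguments; compare \citet{RWY} and \citet{CLZ}.

\begin{proposition}[Minimax rate]\label{prop:minimax}
Let $p,q\to\infty$, $m=\lceil s^B/q\rceil\le p^{1-a}$, $d=\lceil s^\Omega/q\rceil\le q^{1-a}$ and $\log p+d\log q\le n$, and assume~\eqref{eq:RE}.
Then every estimator satisfies
\[
\sup\P_0\Big\{\|X(\hat B-B_0)\|_F^2+n\|\hat\Sigma-\Sigma_0\|_F^2\ge c\,(q+s^\Omega\log q+s^B\log p)\Big\}\ge\frac12 .
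\]
The supremum is over $B_0$ with $s(B_0)\le s^B$ and entries bounded by one, and $\Omega_0\in\cH$ with $s(\Omega_0)\le s^\Omega$.
The same holds with precision matrices in place of covariance matrices.
\end{proposition}

\begin{proof}
It suffices to treat each non-zero term separately.
For each we use a family whose members are specified by $N$ choices, each among at most $k$ options, and which has at least $(k/e)^N$ members. Let $\varepsilon>0$ be a small constant.

\emph{The diagonal.} Take $B_0=0$, $N=q$ and $k=100$. Let $\Omega_0$ be diagonal with entries in $\{1+\varepsilon j/\sqrt n:1\le j\le k\}$.

\emph{The coefficients.} Take $\Omega_0=I$, $N=s^B$ and $k=\lfloor p/m\rfloor$.
Fix $N$ disjoint blocks of $k$ entries, each within one column and with at most $m$ blocks per column.
In each block set one entry equal to $\varepsilon\sqrt{\log k/n}$.

\emph{The graph.} Take $B_0=0$, $k=\lfloor q/(2d)\rfloor$ and $j=\min\{k,\lfloor s^\Omega/d^2\rfloor\}$.
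Form $d$ left blocks and $d$ right blocks of $k$ vertices each.
For each pair of a left and a right block, match the first $j$ vertices of the left block injectively into the right block.
There are at least $(k/e)^j$ ways to do this for each pair.
The result is a bipartite graph of maximum degree at most $d$, with $N=d^2j\in[s^\Omega/4,s^\Omega]$ edges.
Every such graph has a $\pm1$-signed adjacency matrix $W$ with $\|W\|_2\le2\sqrt d$ \citep{MSS}.
Put $\Omega_0=I+\varepsilon\sqrt{\log k/n}\,W\in\cH$.

In each family, at most $2^Nk^{N/2}$ members agree with a given member in half or more of the choices.
Greedy selection gives at least $\{k/(4e^2)\}^{N/2}\ge e^{cN\log k}$ members that differ pairwise in at least $N/2$ choices.
Their pairwise losses are at least $c\varepsilon^2N\log k$, and their Kullback--Leibler divergences are at most $C\varepsilon^2N\log k$.
Here we use~\eqref{eq:RE} and the equivalence on $\cH$ of the Frobenius distances between precision matrices and between their inverses.
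Since $\log k\asymp\log p$ in the second family and $\log k\asymp\log q$ in the third, Fano's inequality gives the result for small $\varepsilon$.
\end{proof}

A contraction rate for a posterior yields an estimator with the same rate \citep[Theorem 2.5]{GGV}.
So no prior improves on~\eqref{eq:minimax} for the joint loss.
The conditions of Proposition~\ref{prop:minimax} restrict only the sparsity per response, and thus allow $q,s^B,s^\Omega\gg n$.

\begin{proposition}[Cost of wide spikes]\label{prop:spike}
Assume C1--C4 and $\mu_0=XB_0$. For every $C'$ there is $c'>0$ such that:
\begin{enumerate}
\item[(a)] if $r_n+q\ell\le C'pq$, then $\E_0\Pi(\|B-B_0\|_F^2\le c'pq/\lambda_0^2\mid Y)\to0$;
\item[(b)] if $r_n+q\ell\le C'q^2$, then $\E_0\Pi(\|\Omega-\Omega_0\|_F^2\le c'q^2/\xi_0^2\mid Y)\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Under $\tPi$, the density of $B$ is at most $(\lambda_0/2)^{pq}$.
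The ball in (a) therefore has probability at most $(\pi ec'/2)^{pq/2}$.
By Lemma~\ref{lem:KL}, $D\ge e^{-CC'pq}$ with probability tending to one.
Apply~\eqref{eq:basic} with $\varphi=0$ and small $c'$.
For (b), argue in the same way with the $Q$ off-diagonal entries of $\Omega$, whose density is at most $(\xi_0/2)^Q$.
\end{proof}

For example, take an orthogonal design with $p=q\asymp\sqrt n$, and let $B_0=0$, $\Omega_0=I$, $\lambda_1=\xi_1=1$ and $L_B\asymp L_\Omega\asymp\log n$.
Among spikes satisfying C4, the loss $\|XB\|_F^2+n\|\Omega-I\|_F^2$ contracts at the optimal order $q$ if and only if $\lambda_0\gtrsim n^{3/4}$ and $\xi_0\gtrsim n^{3/4}$.
The tuning~\eqref{eq:oldtuning} asks here for $\lambda_0\gg n^{5/2}$ and $\xi_0\gg n^4$.

\section{Discussion}\label{sec:discussion}

With a fixed eigenvalue floor, the mSSL posterior attains the joint minimax rate even when the signals far outnumber the observations.
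Without the floor it does so up to the threshold $s^BL_B\asymp n$, and it can fail completely beyond it.
This is a reason to keep the floor in applications where many responses share predictors.

Several questions remain.
Our rate is optimal for the joint loss, and either matrix alone may admit a faster rate when the other dominates $r_n$.
When $r_n\gg n$ we obtain the optimal Frobenius rate for $\Sigma$ and $\bar\Omega$, but we do not know whether it holds for the uncapped $\Omega$.
For $\tau=0$, we have not settled log-affinity contraction when $\kappa_nz_n^2$ does not vanish.
Finally, C2 and C3 exclude the default $\mathrm{Beta}(1,pq)$ and $\mathrm{Beta}(1,q)$ hyperpriors and the default $\xi_1=n/100$ of \citet{DRG}, and our results concern the posterior distribution rather than the local modes found by their algorithm.

\end{document}
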